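\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Second-Order Bounds for $[0,1]$-Valued Regression\\ over Arbitrary Classes via Committee Betting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $[0,1]$-valued regression from i.i.d.\ data, with error measured in $L_1$. Li and Jun showed that minimizing their betting loss over a finite class $\cF$ gives error $O(\sigma\sqrt{\ln(|\cF|n/\delta)/n}+\ln(|\cF|n/\delta)/n)$, where $\sigma^2$ is the unknown average conditional variance. We replace the cardinality by the fat-shattering dimension $d_\gamma$ and remove every logarithmic factor from the variance term. This holds for every class, without convexity or regularity assumptions. Our estimator does not know $\sigma$ and reaches error $\eps$ from
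\[
O\Big(\frac{\sigma^2\,(d_{c\eps}+\ln(e/\delta))}{\eps^2}+\frac{d_{c\eps}\ln^2(e/\eps)+\ln(e/\delta)}{\eps}\Big)
\]
samples. For a class of pseudo-dimension $d$, its error is $O(\sigma\sqrt{(d+\ln(e/\delta))/n}+(d+\ln(e/\delta))/n)$. This rate is minimax optimal in $d$, $n$ and $\sigma$, and no estimator that returns a member of $\cF$ attains it for all classes. The main new step uses stable committees from social choice theory to locate the noise without modeling the variance.
\end{abstract}

\section{Introduction}

In $[0,1]$-valued regression, a learner receives $n$ independent pairs $(x_i,y_i)$ with labels in the unit interval, together with a class $\cF$ that contains the conditional mean $f^*$. It must return a predictor close to $f^*$. Class probabilities, normalized rewards and preference scores are all estimated in this way. The noise in such labels often varies sharply with the input, and a model for that variation is rarely available.

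Guarantees have become steadily more sensitive to this noise. Foster and Krishnamurthy \cite{FK} obtained first-order bounds from the log loss. Li and Jun \cite{LJ} introduced the betting loss and proved a second-order bound, which scales with the average conditional variance and needs no knowledge of it. Li, Han and Jun \cite{LHJ} recovered that rate for the sign-based estimator of Baraud and Maillard \cite{BM} and extended it to misspecified classes.

These results identify the right measure of noise. The right measure of complexity is a separate matter. The main theorem of \cite{LJ} charges $\ln(|\cF|n)$, and passing to a net charges the metric entropy. Lower bounds involve only a combinatorial dimension, which can be smaller than both by an unbounded factor. This leads to our question:
\begin{center}
\textit{Does every class admit a second-order bound whose variance term involves only its dimension?}
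\end{center}
We show that it does (Theorem~\ref{thm:main}), and that the resulting variance term is optimal up to a universal constant (Theorem~\ref{thm:lower}). For classes of finite pseudo-dimension, which include the finite and linear classes of \cite{LJ}, the lower-order term is optimal as well. Section~\ref{sec:related} compares these results with earlier work.

\section{Preliminaries}

\textbf{Notations.}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Let $a\wedge b=\min\{a,b\}$, $[m]=\{1,\dots,m\}$ and $\Lambda_r=\ln(e/r)$. For $b\in[0,\infty]$, $\clip(a,b)$ is the point of $[-b,b]$ nearest to $a$. Operations on functions are pointwise. We assume that all suprema and selections are measurable, which can always be arranged for countable $\cF$.

\textbf{The regression problem.}
The data are i.i.d.\ copies of $(x,y)\in\cX\times[0,1]$. The class $\cF$ consists of functions $\cX\to[0,1]$ and contains $f^*(x)=\E[y\mid x]$. Put $\sigma_x^2=\mathrm{Var}(y\mid x)$ and $\sigma^2=\E_x\sigma_x^2$. For finite $\cF$, Theorem~3 of \cite{LJ} shows that, with probability at least $1-\delta$, the betting loss minimizer satisfies
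\begin{equation}\label{eq:LJ}
\E_x|\hat f(x)-f^*(x)|\lesssim\sigma\sqrt{\frac{\ln(|\cF|n/\delta)}{n}}+\frac{\ln(|\cF|n/\delta)}{n}.
\end{equation}

\textbf{Dimension and entropy.}
Points $x_1,\dots,x_k$ are \emph{$\gamma$-shattered} if there are levels $h_1,\dots,h_k$ such that, for each $T\subseteq[k]$, some $f\in\cF$ has $f(x_i)\ge h_i+\gamma$ for $i\in T$ and $f(x_i)\le h_i$ for $i\notin T$. The \emph{fat-shattering dimension} $d_\gamma$ is the supremum of such $k$ \cite{KS}. The \emph{pseudo-dimension} is $\sup_{\gamma>0}d_\gamma$, and it is at most $\log_2|\cF|$. We also use
\[
B_n=\int_0^1(d_s\wedge n)\,ds,\qquad\text{which satisfies}\qquad B_n\le\gamma n+d_\gamma\quad\text{for every }\gamma\in(0,1].
\]

Applying \eqref{eq:LJ} to a $\gamma$-net of size $e^{H_\gamma}$ gives at best
\begin{equation}\label{eq:net}
\gamma+\sigma\sqrt{H_\gamma/n}+H_\gamma/n,
\end{equation}
and $H_\gamma$ can be of order $d_\gamma\ln(1/\gamma)$. Local entropy has the same defect. For example, take the indicators of all $d$-subsets of $d/\gamma$ equally likely points. They lie within $L_1$ distance $\gamma$ of zero, yet for small $\gamma$ they include $\exp(\Omega(d\ln(1/\gamma)))$ functions at mutual distance $\Omega(\gamma)$.

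The extra entropy comes from tall spikes on small sets. Betting on these spikes is harmless if the sets carry little noise, but the noise may sit exactly there. We resolve this with the following form of a theorem of Jiang, Munagala and Wang \cite{JMW}. A proof is included in Appendix~\ref{app:committee}.

\begin{lemma}[Stable committees]\label{lem:committee}
Let $Q$ be a finite measure on $[m]$, let $V\subset\mathbb R^m$ be finite and nonempty, and let $j\ge1$ be an integer. There is a list of $2^{j+1}$ members of $V$, with repetitions allowed, whose pointwise maximum $M$ satisfies
\[
Q(v>M)\le 9\cdot2^{-j}\,Q([m])\qquad\text{for every }v\in V.
\]
\end{lemma}

We will take $Q$ to be the squared residuals. A few members of the class then form an envelope of small integral, and every member exceeds this envelope only on a set that carries a small share of the noise.

\section{Second-Order Bound via Committee Betting}

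We first build a base learner that is accurate on its own sample, and then aggregate several runs of it.

Fix a sample $(x_i,y_i)_{i\le m}$. Write $f_i=f(x_i)$, $\mu[f]=\frac1m\sum_if_i$ and $\|f\|=\mu[|f|]$. Set $\eta=2^{-10}$. For $r\in(0,1]$, let $N_r$ be a maximal subset of $\cF$ whose members are at mutual distance greater than $\eta r$. It is chosen from the inputs alone. It is finite, and every member of $\cF$ is within $\eta r$ of it. We use two procedures that aim at accuracy $r$.

\textbf{Clipped betting.}
The first is a linearized betting loss on the net. It returns a minimizer over $f\in N_r$ of
\[
\max_{h\in N_r}\ \mu\big[(y-f)\clip((h-f)/r,\,1)\big].
\]

\textbf{Committee betting.}
The second repeats the following \emph{refinement step}. Its inputs are a radius $r\le1/2$, a center $g\in N_{2r}$, disjoint sets $I',I\subseteq[m]$, and their sampling rate $p$.
\begin{enumerate}
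\item \emph{Localize.} Let $G=\{f\in N_r:\|f-g\|\le3r\}$, which is nonempty. Put $U=\{f-g:f\in G\}$ and $J=\lceil\log_2\Lambda_r\rceil$.
\item \emph{Elect committees.} Let $\hat Q_g(A)=\frac1{pm}\sum_{i\in I'\cap A}(y_i-g_i)^2$. For $j\in[J]$, apply Lemma~\ref{lem:committee} to $\hat Q_g$ and $\{|u|:u\in U\}$ to obtain $M_j$. Define envelopes
\[
W_0=0,\qquad W_j=2^jr+\max\{M_1,\dots,M_j\}\quad(j\in[J]),\qquad W_{J+1}=\infty.
\]
\item \emph{Round each layer.} The $j$th layer of $u\in U$ is $u^{(j)}=\clip(u,W_j)-\clip(u,W_{j-1})$. For $j\in[J]$, choose a map $\pi_j:U\to U$ with the smallest possible range such that
\[
\|u^{(j)}-(\pi_ju)^{(j)}\|\le15\eta r\,2^{-j/2}\qquad\text{for all }u\in U.
\]
Let $\pi_{J+1}$ be the identity, and put $\tilde u=\sum_{j=1}^{J+1}(\pi_ju)^{(j)}$.
\item \emph{Bet.} With $S=\{\sign(\tilde u-\tilde u'):u,u'\in U\}$, return a minimizer over $f\in G$ of
\[
\max_{s\in S}\ \frac1{pm}\sum_{i\in I}(y_i-f_i)s_i.
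\]
\end{enumerate}
Committee betting at radius $r=2^{-\ell}$ first assigns each index independently to one of the blocks $I'_0,I_0,I'_1,I_1,\dots$. Each of $I'_k$ and $I_k$ has probability $p_k=1/(2(k+1)(k+2))$. It starts from any $g\in N_1$. For $k=\ell-1,\dots,0$, it replaces $g$ by the output of the refinement step with inputs $(2^kr,g,I'_k,I_k,p_k)$. It returns the last $g$.

Algorithm~\ref{alg:base} chooses a procedure at each radius and then chooses the radius. In it, $\bar d_r=1+d_{c_0\eta r}$, and $c_0$ and $C_2$ are the universal constants of Lemmas~\ref{lem:entropy} and~\ref{lem:run}. Algorithm~\ref{alg:main} takes a median over overlapping subsamples, following Hanneke \cite{Han}. We assume $n\ge4$, since otherwise our bounds hold for any predictor.

\begin{algorithm}[H]
\caption{Base learner on a sample of size $m$}\label{alg:base}
\begin{algorithmic}[1]
\STATE Let $z_1$ be any member of $\cF$, and let $\mathcal R=\{2^{-\ell}:0\le\ell\le\lceil\log_2m\rceil\}$.
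\STATE For each $r\in\mathcal R\setminus\{1\}$, compute $z_r$ by committee betting if $mr\ge2C_2\bar d_r\Lambda_r^2$, and by clipped betting otherwise.
\STATE Let $\hat r\in\mathcal R$ be smallest such that $\|z_r-z_{2r}\|\le3r$ for all $r\in\mathcal R$ with $\hat r\le r<1$.
\RETURN $z_{\hat r}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Variance-adaptive regression over an arbitrary class}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $K=\lfloor\log_4n\rfloor$. Fix disjoint blocks $D_{k,a}$ of the data, for $k\in[K]$ and $a\in[3]$, with $|D_{k,a}|=4^{K-k}$.
\STATE For each $\omega\in[3]^K$, run Algorithm~\ref{alg:base} with fresh randomness on $D_\omega=\bigcup_k\bigcup_{a\ne\omega_k}D_{k,a}$. Call the output $f_\omega$.
\RETURN the pointwise median $\hat f$ of the $3^K$ functions $f_\omega$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cF$ be any class of $[0,1]$-valued functions that contains $f^*$. Let $\delta\in(0,1)$ and $t=\ln(e/\delta)$. For every $\gamma\in(0,1]$ with $d_\gamma<\infty$, the output of Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$,
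\[
\E_x|\hat f(x)-f^*(x)|\lesssim\gamma+\sigma\sqrt{\frac{d_\gamma+t}{n}}+\frac{B_n+t}{n}+\min\Big\{\gamma\sqrt{\Lambda_\gamma},\ \frac{d_\gamma\Lambda_\gamma^2}{n}\Big\}.
\]
\end{theorem}

The algorithm does not take $\sigma$, $\gamma$ or $\delta$ as input, so the bound can be optimized over $\gamma$. The two entries of the minimum give the following two corollaries.

\begin{corollary}[Arbitrary class]\label{cor:all}
There are universal constants $c,C>0$ such that, for $\eps\in(0,1]$, the error of $\hat f$ is at most $\eps$ with probability at least $1-\delta$ whenever
\[
n\ge C\Big(\frac{\sigma^2(d_{c\eps}+t)}{\eps^2}+\frac{d_{c\eps}\Lambda_\eps^2+t}{\eps}\Big).
\]
In particular, $O(\sigma^2(d_{c\eps}+t)/\eps^2)$ samples suffice when $\eps\Lambda_\eps^2\le\sigma^2$.
\end{corollary}

This follows by taking $\gamma=c\eps$ and using $B_n\le\gamma n+d_\gamma$.

\begin{corollary}[Finite pseudo-dimension]\label{cor:pdim}
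If $\cF$ has pseudo-dimension $d$, then with probability at least $1-\delta$,
\[
\E_x|\hat f(x)-f^*(x)|\lesssim\sigma\sqrt{\frac{d+t}{n}}+\frac{d+t}{n}.
\]
\end{corollary}

Here $B_n\le d$, and we take $\gamma$ so small that $\gamma\sqrt{\Lambda_\gamma}\le1/n$. Since $d\le\log_2|\cF|$, Corollary~\ref{cor:pdim} improves \eqref{eq:LJ} for every finite class. For the linear class of \cite{LJ}, it replaces $d\ln(n/\delta)$ by $d+t$ in both terms.

Leaving $\cF$ is necessary for this result. Even with noiseless binary labels, there are classes of VC dimension $d$ on which every learner that returns a member of the class needs $\Omega((d/\eps)\ln(1/\eps))$ samples \cite{BHMZ}. Hence no sharper analysis of the estimators in \cite{LJ,LHJ} can give Corollary~\ref{cor:pdim}.

For large classes the gain over \eqref{eq:net} can be polynomial. Suppose $d_\gamma\le\gamma^{-\alpha}$ with $\alpha>1$, and fix $\alpha$ and $\delta$. Taking $\gamma=\max\{(\sigma^2/n)^{1/(2+\alpha)},1/n\}$ gives error
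\[
O\big((\sigma^2/n)^{1/(2+\alpha)}\sqrt{\ln n}+n^{-1/\alpha}\big).
\]
With $H_\gamma$ of order $\gamma^{-\alpha}$, the bound \eqref{eq:net} is at least of order $n^{-1/(1+\alpha)}$, however small $\sigma$ is.

For the converse, let $R_n(\cF,\sigma)$ be the minimax expected $L_1$ error over all distributions with $f^*\in\cF$ and $\E_x\sigma_x^2\le\sigma^2$. Given $1/2\ge b_1\ge b_2\ge\dots\ge0$, the associated \emph{box} is the class of functions on $\{0,1,2,\dots\}$ with $f(0)=1/4$ and $f(i)\in[1/4,1/4+b_i]$ for $i\ge1$. It has $d_\gamma=|\{i:b_i\ge\gamma\}|$.

\begin{theorem}\label{thm:lower}
Let $0<\sigma\le1/2$. Every nonempty convex class with values in $[1/4,3/4]$ satisfies
\[
R_n(\cF,\sigma)\ge\frac1{64}\inf_{\gamma\in(0,1]}\Big\{\gamma+\sigma\sqrt{d_\gamma/n}\Big\}.
\]
Every box also satisfies $R_n(\cF,\sigma)\ge B_n/(8n)$.
\end{theorem}

Thus neither the variance term nor $B_n/n$ can be improved in a bound stated through the dimensions $d_\gamma$. The box with $d\le n$ sides of length $1/2$ shows that Corollary~\ref{cor:pdim} is optimal in $d$, $n$ and $\sigma$.

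\section{Related Work}\label{sec:related}

\textbf{Variance-adaptive regression.}
The problem and the use of clipped bets come from Li and Jun \cite{LJ}. Betting on signs is due to Baraud and Maillard \cite{BM}, and is related to the minimum distance method of Yatracos \cite{Yat}. In fixed design, \cite{BM} proves an expected in-sample error of order $\sigma\sqrt{D/n}$, with no logarithm and even for unbounded labels. There $D$ bounds the VC dimensions of the sets $\{f>f^*\}$ and $\{f<f^*\}$. This is the closest precursor of Corollary~\ref{cor:pdim}. It does not control the error on new inputs, and $D$ can equal $n$ when $d_\gamma$ is small. Li, Han and Jun \cite{LHJ} analyze the same estimator in random design, for finite and infinite classes, and determine the best approximation factor of a proper learner under misspecification. We treat only the realizable case.

\textbf{Scale-sensitive dimensions.}
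Kearns and Schapire \cite{KS} introduced fat-shattering to prove lower bounds, and Alon et al.\ \cite{ABCH} showed that its finiteness suffices for learning. Mendelson and Vershynin \cite{MV} bounded the entropy by $O(d_{c\gamma}\ln(2/\gamma))$, which we use throughout. Rudelson and Vershynin \cite{RV} removed this logarithm when $d_\gamma$ grows regularly as $\gamma$ decreases. For general classes the logarithm is present in the entropy. To our knowledge, Theorem~\ref{thm:main} is the first result to remove it from the variance term for all classes.

\textbf{Optimal learning by aggregation.}
The subsamples in Algorithm~\ref{alg:main} and the counting argument that analyzes them are adapted from Hanneke \cite{Han}, who built on Simon \cite{Sim}. Hanneke's optimal PAC bound is the noiseless binary case of Corollary~\ref{cor:pdim}. Rawal and Zhivotovskiy \cite{RZ} showed that three voters suffice in that case. H{\o}gsgaard, Larsen and Zou \cite{HLZ} studied medians of three interpolators in noiseless regression. Our choice of radius is a version of Lepski's method \cite{Lep}.

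\textbf{Stable committees.}
Stable lotteries were introduced by Cheng et al.\ \cite{CJMW} and rounded to approximately stable committees in \cite{JMW}. In our application the candidates are functions, the voters are inputs, and a voter's weight is its squared residual.

\section{Conclusion}

Every class of $[0,1]$-valued functions admits a second-order bound whose variance term is governed by the fat-shattering dimension alone. For finite pseudo-dimension the entire bound is minimax optimal. Two limitations remain. We do not know whether the last term of Theorem~\ref{thm:main} is necessary; by Corollary~\ref{cor:all}, it can matter at accuracy $\eps$ only when $\sigma^2<\eps\Lambda_\eps^2$. Our estimator also searches over nets and is not computationally efficient in general.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Tools}

Besides symmetrization and the inequalities of Bernstein, Massart and Dudley, we use two published results.

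\begin{lemma}\label{lem:entropy}
There are universal constants $C_0\ge1\ge c_0>0$ with the following property. Let $x_1,\dots,x_m\in\cX$, and let $\phi_i:[0,1]\to[-1,1]$ be nondecreasing and $(1/a)$-Lipschitz. For every probability measure $\nu$ on $[m]$ and every $\eps\in(0,1)$, each $\eps$-separated subset of $\{(\phi_i(f(x_i)))_{i\le m}:f\in\cF\}$ in $L_2(\nu)$ has log-cardinality at most $C_0\,d_{c_0\eps a}\ln(2/\eps)$.
\end{lemma}
\begin{proof}
For any class bounded by $1$, Theorem~1 of \cite{MV} bounds this log-cardinality by $C_0\ln(2/\eps)$ times the fat-shattering dimension of that class at scale $c_0\eps$. Suppose finitely many transformed functions $c_0\eps$-shatter a set of indices. At each such index, the underlying high values $f(x_i)$ exceed the underlying low values by at least $c_0\eps a$. Taking the largest low value as the level shows that $\cF$ shatters these points at scale $c_0\eps a$.
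\end{proof}

Separation in $L_1$ implies separation in $L_2$, so
\begin{equation}\label{eq:netsize}
\ln|N_r|\lesssim d_{c_0\eta r}\Lambda_r.
\end{equation}

Next, let $Z$ be a supremum of sums $\sum_i\psi_i(X_i)$, where the $X_i$ are independent and every summand is centered and lies in $[-1,1]$. Let $V$ bound the variance of each sum. Theorem~1.1 of \cite{KR} gives $\PP(Z\ge\E Z+a)\le\exp(-a^2/(2V+4\E Z+3a))$ for $a>0$. Hence, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:KR}
Z\le2\E Z+\sqrt{2Vt}+4t.
\end{equation}

We also pass from tails to moments. Let $X\ge0$ and $q\ge1$, and suppose $a(st)\le s\,a(t)$ for all $s,t\ge1$. Then
\begin{equation}\label{eq:moments}
\PP(X>a(t))\le9e^{-t}\ \text{ for all }t\ge1\qquad\Longrightarrow\qquad\|X\|_{L_q}\le10\,a(q).
\end{equation}
Indeed, $\E(X/a(q))^q\le1+9\int_1^\infty qs^{q-1}e^{-qs}\,ds\le1+9\Gamma(q+1)/q^q\le10$.

\begin{definition}
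For $t\ge1$, the inputs $x_1,\dots,x_m$ are \emph{$t$-typical} if there is a set $O\subseteq[m]$ with $|O|\le3t$ and $\sum_{i\notin O}\sigma_{x_i}^2\le3m\sigma^2$.
\end{definition}

Inputs that are $t$-typical are also $t'$-typical for every $t'\ge t$.

\begin{lemma}\label{lem:typical}
I.i.d.\ inputs are $t$-typical with probability at least $1-e^{-t}$.
\end{lemma}
\begin{proof}
The case $\sigma=0$ is immediate. Otherwise let $\lambda=m\sigma^2/t$ and $X=\sum_i((\sigma_{x_i}^2/\lambda)\wedge1)$. Then $\E X\le t$, so $\E e^X\le e^{(e-1)t}$ and $\PP(X>3t)\le e^{-t}$. When $X\le3t$, the set $O=\{i:\sigma_{x_i}^2>\lambda\}$ works.
\end{proof}

In the next two subsections the inputs are fixed and $t$-typical, and $\xi_i=y_i-f_i^*$. At radius $r$, we write $f^\circ$ for a fixed member of $N_r$ with $\|f^\circ-f^*\|\le\eta r$.

\subsection{Clipped betting}

\begin{lemma}\label{lem:clipped}
There is a universal constant $C_{\rm cl}$ with the following property. If $\gamma,r\in(0,1]$, $d_\gamma<\infty$ and
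\[
r\ge C_{\rm cl}\Big(\gamma\sqrt{\Lambda_\gamma}+\sigma\sqrt{\frac{d_\gamma+t}{m}}+\frac tm\Big),
\]
then the output $z$ of clipped betting satisfies $\|z-f^*\|\le r$ with probability at least $1-e^{-t}$.
\end{lemma}
\begin{proof}
Let $s_h=\clip((h-f^\circ)/r,1)$ and $\Xi=\max_{h\in N_r}\mu[\xi s_h]$. The objective at $f^\circ$ is at most $\Xi+\eta r$. For every real $a$ we have $a\clip(a/r,1)\ge|a|-r/4$. Using $f^\circ$ as the challenger, the objective at $z$ is therefore at least
\[
-\mu[(y-z)s_z]\ge\|z-f^\circ\|-r/4-\eta r-\Xi.
\]
Thus $\|z-f^*\|\le3\eta r+r/4+2\Xi$, and it suffices to show $\Xi\le r/3$.

The indices in $O$ contribute at most $3t/m$ to $\Xi$. Let $\Xi'$ be the same maximum with these indices omitted. Symmetrize, condition on $\xi$, and apply Dudley's inequality in $L_2(\nu)$, where $\nu_i$ is proportional to $\xi_i^2$ outside $O$ and zero on $O$. The set $\{s_h\}$ contains $0$ and has radius at most $1$.

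For large $C_{\rm cl}$ we have $\gamma\le c_0\eta r$. At scales $\eps\ge\gamma/(c_0r)$, Lemma~\ref{lem:entropy} with $a=r$ bounds the entropy by $C_0d_\gamma\ln(2/\eps)$. At smaller scales, \eqref{eq:netsize} bounds it by a constant times $d_\gamma\Lambda_\gamma$. Hence
\[
\E\Xi'\lesssim\frac1m\,\E\Big(\sum_{i\notin O}\xi_i^2\Big)^{1/2}\sqrt{d_\gamma}\,\Big(1+\frac{\gamma\sqrt{\Lambda_\gamma}}r\Big)\lesssim\sigma\sqrt{\frac{d_\gamma}m}.
\]
By \eqref{eq:KR}, with probability at least $1-e^{-t}$ we have $\Xi\lesssim\sigma\sqrt{(d_\gamma+t)/m}+t/m$. This is at most $r/3$ when $C_{\rm cl}$ is large.
\end{proof}

\subsection{Committee betting}

The first lemma shows that the cost of rounding a layer depends on the index of the layer, with no factor $\Lambda_r$.

\begin{lemma}\label{lem:layers}
In every refinement step, $\ln|\pi_j(U)|\lesssim j\bar d_r$ for $j\in[J]$. Moreover, for all $u,u'\in U$,
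\begin{equation}\label{eq:signal}
\mu[(u-u')\sign(\tilde u-\tilde u')]\ge\|u-u'\|-4r/27.
\end{equation}
\end{lemma}
\begin{proof}
Each member of $U$ has norm at most $3r$, so
\[
\mu[W_j]\le2^jr+3r\sum_{l=1}^j2^{l+1}\le13\cdot2^jr.
\]
Put $w=r+4^{-j}W_j$, so that $\mu[w]\le8r$. Let $\nu$ be the probability measure with $\nu_i$ proportional to $w_i$. The $i$th coordinate of $u^{(j)}/(4^jw)$ lies in $[-1,1]$. As a function of $f_i=u_i+g_i$, it is nondecreasing and $1/(4^jr)$-Lipschitz.

Take a maximal $\eta4^{-j}$-separated subset of these vectors in $L_2(\nu)$. By Lemma~\ref{lem:entropy}, its log-cardinality is at most $C_0d_{c_0\eta r}\ln(2\cdot4^j/\eta)\lesssim j\bar d_r$. By maximality, each $u\in U$ has a representative $v\in U$ from this subset such that $\zeta=u^{(j)}-v^{(j)}$ satisfies
\[
\mu[\zeta^2/w]\le\eta^2\mu[w]\le8\eta^2r.
\]
Let $A$ be the support of $\zeta$. For $j\ge2$, one of $|u|$ and $|v|$ exceeds $W_{j-1}\ge2^{j-1}r$ at each point of $A$. Markov's inequality gives $\mu[1_A]\le12\cdot2^{-j}$, and this bound is trivial for $j=1$. Hence $\mu[w1_A]\le25\cdot2^{-j}r$. By Cauchy--Schwarz,
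\[
\|\zeta\|\le\big(\mu[\zeta^2/w]\,\mu[w1_A]\big)^{1/2}\le15\eta r\,2^{-j/2}.
\]
So $u\mapsto v$ is an admissible choice of $\pi_j$, which proves the first claim.

The layers of $u$ sum to $u$. Therefore $\|\tilde u-u\|\le15\eta r\sum_{j\ge1}2^{-j/2}\le r/27$. The left side of \eqref{eq:signal} is then at least $\|\tilde u-\tilde u'\|-2r/27\ge\|u-u'\|-4r/27$.
\end{proof}

\begin{lemma}\label{lem:step}
There is a universal constant $C_1$ with the following property. Suppose the indices are assigned to blocks independently of each other and of the labels, with probability $p$ for each of $I'$ and $I$. Suppose $g\in N_{2r}$ is determined by the assignment and the labels outside $I$. If $\bar d_r<\infty$ and
\[
r\ge C_1\Big(\sigma\sqrt{\frac{\bar d_r+t}{pm}}+\beta\Big),\qquad\text{where }\beta=\frac{\bar d_r\Lambda_r^2+t}{pm},
\]
then the output $z$ of the refinement step satisfies
\[
\PP\big(\|g-f^*\|\le2r\text{ and }\|z-f^*\|>r\big)\le2e^{-t}.
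\]
\end{lemma}
\begin{proof}
\emph{Step 1: a union bound over all possible centers and committees.}
For $A\subseteq[m]$ and $h\in N_{2r}$, put
\[
V(A)=\frac1{pm}\sum_{i\in I\cap A}\sigma_{x_i}^2,\qquad Q_h(A)=\frac1m\sum_{i\in A}\E(y_i-h_i)^2.
\]
For fixed $h$ and $A$, we have $\E V(A)\le Q_h(A)=\E\hat Q_h(A)$.

Consider all pairs $(h,A)$ in which $A=[m]$ or
\[
A=\Big\{|f^0-h|>\max_{1\le l\le2^{J+1}}|f^l-h|\Big\}\qquad\text{for some }f^0,f^1,\dots\in N_r.
\]
Consider also all pairs $(f,s)$ in which $f\in N_r$, $\|f-f^*\|\le5r$, and $s$ is a sign vector of the form used in the refinement step. Such a vector is specified by a center in $N_{2r}$, committee lists of total length at most $2^{J+2}$, and $2(J+1)$ further members of $N_r$. We allow all such specifications. Both families are then deterministic. By \eqref{eq:netsize} and $2^J\le2\Lambda_r$, their log-cardinalities are $O(\bar d_r\Lambda_r^2)$.

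The quantities $pmV(A)$ and $pm\hat Q_h(A)$ are sums of independent variables in $[0,1]$. The sum $\sum_{i\in I}(f_i^*-f_i)s_i$ has independent summands in $[-1,1]$ and variance at most $5rpm$. By Bernstein's inequality, there is an event $\mathcal E$ of probability at least $1-e^{-t}$ on which, for all the pairs above,
\begin{gather}
V(A)\lesssim Q_h(A)+\beta,\qquad Q_h(A)\lesssim\hat Q_h(A)+\beta,\qquad\hat Q_h(A)\lesssim Q_h(A)+\beta,\label{eq:transfer}\\
\Big|\frac1{pm}\sum_{i\in I}(f_i^*-f_i)s_i-\mu[(f^*-f)s]\Big|\lesssim\sqrt{r\beta}+\beta.\label{eq:sampling}
\end{gather}
This event depends only on the assignment and the labels in $I'$.

Now condition on the assignment and on all labels outside $I$. Assume that $\mathcal E$ holds and $\|g-f^*\|\le2r$. Then $G$, the envelopes, the maps $\pi_j$ and $S$ are fixed, while the $\xi_i$ for $i\in I$ remain independent and centered. Also $f^\circ\in G$, and every member of $G$ is within $5r$ of $f^*$.

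\emph{Step 2: high layers carry little noise.}
Typicality and $t/m\le\beta\le r$ give
\[
Q_g([m])\le3\sigma^2+3t/m+2r\lesssim\sigma^2+r.
\]
By \eqref{eq:transfer}, the same bound holds for $\hat Q_g([m])$ and $V([m])$. For $u\in U$ and $j\in[J]$, \eqref{eq:transfer} and the committee property give
\begin{equation}\label{eq:little}
V(|u|>W_j)\le V(|u|>M_j)\lesssim\hat Q_g(|u|>M_j)+\beta\lesssim2^{-j}\sigma^2+r.
\end{equation}
The bound on $V([m])$ extends the resulting inequality to $j=0$.

\emph{Step 3: chaining over the layers.}
For $u,u'\in U$, let $s^0=0$ and
\[
s^j=\sign\sum_{l=1}^j\big((\pi_lu)^{(l)}-(\pi_lu')^{(l)}\big),\qquad1\le j\le J+1.
\]
Then $s^{J+1}=\sign(\tilde u-\tilde u')$. The increment $s^j-s^{j-1}$ is bounded by $2$ and vanishes outside
\[
\{|\pi_ju|>W_{j-1}\}\cup\{|\pi_ju'|>W_{j-1}\}.
\]
Since $\pi_ju$ and $\pi_ju'$ belong to $U$, \eqref{eq:little} bounds the $V$-measure of this set by $O(2^{-j}\sigma^2+r)$.

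As $u$ and $u'$ vary, the increment takes at most $e^{H_j}$ values, where we may choose $H_j\ge1$ with
\[
H_j\lesssim\bar d_r\Lambda_r\quad(j\le J+1),\qquad H_j\lesssim j^2\bar d_r\quad(j\le J).
\]
The first bound counts the pairs $(u,u')$. The second counts the sequences $(\pi_lu,\pi_lu')_{l\le j}$ using Lemma~\ref{lem:layers}.

Put $\Xi=\max_{s\in S}\frac1{pm}\sum_{i\in I}\xi_is_i$. Bernstein's maximal inequality, applied to each increment, gives
\[
\E\Xi\lesssim\sum_{j=1}^{J+1}\Bigg(\sqrt{\frac{(2^{-j}\sigma^2+r)H_j}{pm}}+\frac{H_j}{pm}\Bigg)\lesssim\sigma\sqrt{\frac{\bar d_r}{pm}}+\sqrt{r\beta}+\beta.
\]
For the terms containing $\sigma$, we used $\sum_jj2^{-j/2}<\infty$ and $2^{-J}\Lambda_r\le1$. For the other terms, we used $H_j\lesssim\bar d_r\Lambda_r$ and $(J+1)^2\lesssim\Lambda_r$. By \eqref{eq:KR}, with conditional probability at least $1-e^{-t}$,
\begin{equation}\label{eq:noise}
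\Xi\lesssim\sigma\sqrt{\frac{\bar d_r+t}{pm}}+\sqrt{r\beta}+\beta.
\end{equation}

\emph{Step 4: comparing objectives.}
We have $S=-S$ and $\beta\le r/C_1$. For large $C_1$, \eqref{eq:sampling} and \eqref{eq:noise} therefore imply
\[
\Big|\frac1{pm}\sum_{i\in I}(y_i-f_i)s_i-\mu[(f^*-f)s]\Big|\le\frac r3\qquad\text{for all }f\in G,\ s\in S.
\]
The objective at $f^\circ$ is thus at most $\eta r+r/3$. By \eqref{eq:signal} with $u=f^\circ-g$ and $u'=z-g$, the objective at $z$ is at least $\|f^\circ-z\|-4r/27-\eta r-r/3$. Hence $\|z-f^*\|\le3\eta r+4r/27+2r/3\le r$.
\end{proof}

\begin{lemma}\label{lem:run}
There is a universal constant $C_2$ with the following property. If $r=2^{-\ell}$ with $\ell\ge1$, $\bar d_r<\infty$ and
\[
r\ge C_2\Big(\sigma\sqrt{\frac{\bar d_r+t}{m}}+\frac{\bar d_r\Lambda_r^2+t}{m}\Big),
\]
then committee betting at radius $r$ returns a function within $r$ of $f^*$ with probability at least $1-4e^{-t}$.
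\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:step} to stage $k$, with radius $2^kr$, rate $p_k$ and confidence parameter $(k+1)t$. The center at this stage uses only labels from blocks of larger index. Since $\bar d_r$ and $\Lambda_r$ are nonincreasing in $r$, the expression in parentheses in Lemma~\ref{lem:step} is at most $(k+1)/p_k\lesssim2^k$ times the one above. Its hypothesis therefore holds for large $C_2$.

The initial center is within $1=2^\ell r$ of $f^*$. By induction, the final center is within $r$, except with probability at most $2\sum_{k\ge0}e^{-(k+1)t}\le4e^{-t}$.
\end{proof}

\subsection{The error of the base learner on its sample}

Fix $\gamma\in(0,1]$ with $d_\gamma<\infty$, and define
\[
\eps_m(t)=\gamma+\sigma\sqrt{\frac{d_\gamma+t}m}+\frac tm+\min\Big\{\gamma\sqrt{\Lambda_\gamma},\ \frac{d_\gamma\Lambda_\gamma^2}m\Big\}.
\]

\begin{lemma}\label{lem:base}
On an i.i.d.\ sample of size $m$, the in-sample error $X=\|z_{\hat r}-f^*\|$ of Algorithm~\ref{alg:base} satisfies $\|X\|_{L_q}\lesssim\eps_m(q)$ for every $q\ge1$.
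\end{lemma}
\begin{proof}
If $d_\gamma=0$, any two members of $\cF$ differ by less than $\gamma$ everywhere, and the claim is immediate. Assume $d_\gamma\ge1$. Fix $t\ge1$, condition on $t$-typical inputs, and put $r^*=C_3\eps_m(t)$ for a large universal constant $C_3$.

Let $r\in\mathcal R$ with $r^*\le r<1$, and put $t_r=tr/r^*$. Then $c_0\eta r\ge\gamma$, so $\bar d_r\le2d_\gamma$ and $\Lambda_r\le\Lambda_\gamma$. Also,
\[
\sigma\sqrt{\frac{2d_\gamma+t_r}m}+\frac{t_r}m\le\frac{2r}{r^*}\,\eps_m(t)=\frac{2r}{C_3}.
\]
There are two cases.
\begin{itemize}
\item If committee betting is used, then $C_2\bar d_r\Lambda_r^2/m\le r/2$. Lemma~\ref{lem:run} applies with parameter $t_r$.
\item Otherwise $r<4C_2d_\gamma\Lambda_\gamma^2/m$. For $C_3\ge4C_2$, the minimum in $\eps_m(t)$ must then equal its first entry. Hence $r\ge C_3\gamma\sqrt{\Lambda_\gamma}$, and Lemma~\ref{lem:clipped} applies with parameter $t_r$.
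\end{itemize}
It follows that $\|z_r-f^*\|\le r$ for all $r\in\mathcal R$ with $r\ge r^*$, except with probability at most $4\sum_{l\ge0}e^{-2^lt}\le8e^{-t}$.

Suppose this holds and $r^*\le1$. Let $r_0$ be the smallest member of $\mathcal R$ that is at least $r^*$. Since $r^*\ge1/m$, we have $r_0\le2r^*$. The triangle inequality gives $\hat r\le r_0$, and so
\[
X\le r_0+3\sum_{r\in\mathcal R,\ r<r_0}r\le4r_0\le8r^*.
\]
The bound $X\le8r^*$ is trivial if $r^*>1$. With Lemma~\ref{lem:typical}, we obtain $\PP(X>8C_3\eps_m(t))\le9e^{-t}$ for all $t\ge1$. Now apply \eqref{eq:moments}.
\end{proof}

\subsection{From the sample to the population}

Write $Ph=\E_xh(x)$. Uniform convergence loses no logarithm once the error is truncated by a fixed envelope.

\begin{lemma}\label{lem:envelope}
Fix $w:\cX\to[0,1]$, and let $P_m$ be the empirical measure of $m\le n$ i.i.d.\ inputs. For $t\ge1$, with probability at least $1-e^{-t}$,
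\[
Z:=\sup_{f\in\cF}\,(P-P_m)\big(|f-f^*|\wedge w\big)\le\frac{Pw}{96}+C\,\frac{B_n+t}m,
\]
where $C$ is universal.
\end{lemma}
\begin{proof}
Set $\theta=2^{-11}$. Condition on the inputs. For $j\ge0$, let $T_j=\{i:2^{-j-1}<w(x_i)\le2^{-j}\}$ and $m_j=|T_j|$. With independent uniform signs $\tau_i$, put
\[
A_j=\E_\tau\sup_{f\in\cF}\sum_{i\in T_j}\tau_i\,\big(|f-f^*|\wedge w\big)(x_i).
\]
On $T_j$, the function $|f-f^*|\wedge w$ is bounded by $2^{-j}$ and is a $2^{-j}$-Lipschitz function of $\clip(2^j(f-f^*),1)$. By Lemma~\ref{lem:entropy}, these clipped vectors have a $\theta$-cover, in $L_2$ of the uniform measure on $T_j$, of log-cardinality $H_j\lesssim d_{c_0\theta2^{-j}}$. Massart's finite class lemma gives
\[
A_j\le2^{-j}\big(\theta m_j+\sqrt{2m_jH_j}\big)\le2^{-j}\big(2\theta m_j+H_j/(2\theta)\big).
\]
Also $A_j\le2^{-j}n$. Hence $A_j\le2^{-j}\big(2\theta m_j+C(d_{c_0\theta2^{-j}}\wedge n)\big)$.

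We have $\sum_j2^{-j}m_j\le2\sum_iw(x_i)$. Since $d_s$ is nonincreasing in $s$,
\[
\sum_{j\ge0}2^{-j}(d_{c_0\theta2^{-j}}\wedge n)\le\frac{2B_n}{c_0\theta}.
\]
Symmetrization now yields $\E Z\le8\theta Pw+O(B_n/m)$. Each function in the supremum has variance at most $Pw$. By \eqref{eq:KR}, with probability at least $1-e^{-t}$,
\[
Z\le2\E Z+\sqrt{2tPw/m}+4t/m\le17\theta Pw+O((B_n+t)/m).
\]
Finally, $17\theta\le1/96$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=\ln(e/\delta)$ and $\eps=\eps_n(q)+B_n/n$. This is the right side of the theorem. Put $\Delta_\omega=|f_\omega-f^*|$. Each $D_\omega$ has size $2(4^K-1)/3\in[n/8,n]$, so Lemma~\ref{lem:base} gives
\begin{equation}\label{eq:leaf}
\Big\|\sum_{(x,y)\in D_\omega}\Delta_\omega(x)\Big\|_{L_q}\lesssim n\eps.
\end{equation}

For a word $v$ over $[3]$ of length at most $K$, let $\Omega_v\subseteq[3]^K$ be the set of its extensions. Let $w_v$ be the pointwise median of $\Delta_\omega$ over $\omega\in\Omega_v$. For the empty word, $|\hat f-f^*|\le w_\emptyset$.

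Let $v$ have length $k-1<K$. Suppose $w_v(x)>s\ge0$, so that more than half of the $\omega\in\Omega_v$ have $\Delta_\omega(x)>s$. Then $w_{va}(x)>s$ for some $a\in[3]$. Since $\Omega_{va}$ is one third of $\Omega_v$, at least a quarter of the $\omega\in\Omega_v\setminus\Omega_{va}$ also have $\Delta_\omega(x)>s$. Integrating over $s$ and $x$ gives
\begin{equation}\label{eq:count}
Pw_v\le4\sum_{a=1}^3\frac1{|\Omega_v\setminus\Omega_{va}|}\sum_{\omega\in\Omega_v\setminus\Omega_{va}}P(\Delta_\omega\wedge w_{va}).
\end{equation}

Every run indexed by $\Omega_{va}$ omits the block $D_{k,a}$, so $w_{va}$ is independent of that block. The block has more than $n4^{-k-1}$ points. Apply Lemma~\ref{lem:envelope} conditionally on $w_{va}$, and then \eqref{eq:moments}. This gives a nonnegative random variable $X_{va}$ with $\|X_{va}\|_{L_q}\lesssim4^k\eps$ such that, for all $f\in\cF$,
\[
P(|f-f^*|\wedge w_{va})\le\frac{4^{k+1}}n\sum_{(x,y)\in D_{k,a}}|f(x)-f^*(x)|+\frac{Pw_{va}}{96}+X_{va}.
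\]
For $\omega\in\Omega_v\setminus\Omega_{va}$, we have $f_\omega\in\cF$ and $D_{k,a}\subseteq D_\omega$. By \eqref{eq:leaf}, the first term on the right, evaluated at $f=f_\omega$, has $L_q$ norm $O(4^k\eps)$.

Let $e_k$ be the maximum of $\|Pw_v\|_{L_q}$ over words $v$ of length $k$. Then \eqref{eq:count} and Minkowski's inequality give
\[
e_{k-1}\le e_k/8+C4^k\eps\qquad(1\le k\le K).
\]
Since $e_K\le1$ and $8^{-K}\le4/n\le4\eps$,
\[
e_0\le8^{-K}+C\eps\sum_{k\ge1}8^{-(k-1)}4^k\lesssim\eps.
\]
By Markov's inequality, $P|\hat f-f^*|\le Pw_\emptyset\le e\cdot e_0$ with probability at least $1-e^{-q}\ge1-\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The proof uses Assouad's hypercube method. Suppose a convex class $\gamma$-shatters $x_1,\dots,x_k$ with levels $h_i$. Its restriction to these points then contains $\prod_i[h_i,h_i+\gamma]$. Otherwise, for some point $z$ of this product and some $a\in\mathbb R^k$, all $2^k$ shattering functions would satisfy $\sum_ia_i(f(x_i)-z_i)>0$. This fails for the function that is low where $a_i>0$ and high elsewhere.

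We claim that, for every $\gamma\in(0,1]$,
\begin{equation}\label{eq:lowerscale}
R_n(\cF,\sigma)\ge\tfrac1{32}\min\big\{\gamma,\ \sigma\sqrt{d_\gamma/n}\big\}.
\end{equation}
This is trivial when $d_\gamma=0$. If $d_\gamma\ge2n$, take inputs uniform on $2n$ shattered points, and noiseless labels given by a uniformly random vertex of the product. Each point is unseen with probability at least $1/2$. At an unseen point the expected error is at least $\gamma/2$. The risk is therefore at least $\gamma/4$.

If $1\le k=d_\gamma<2n$, take inputs uniform on $k$ shattered points. Put
\[
c_i=h_i+\gamma/2\in[1/4,3/4],\qquad\Delta=\tfrac1{16}\min\big\{\gamma,\ \sigma\sqrt{k/n}\big\}.
\]
For $\tau\in\{\pm1\}^k$, let the label at $x_i$ equal $c_i+\sigma/2$ with probability $1/2+\tau_i\Delta/\sigma$, and $c_i-\sigma/2$ otherwise. The labels lie in $[0,1]$ and have conditional variance at most $\sigma^2$. Their means $c_i+\tau_i\Delta$ are realized by a member of $\cF$.

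Since $(\Delta/\sigma)^2\le1/128$, flipping one coordinate of $\tau$ changes the law of the sample by Kullback--Leibler divergence at most
\[
\frac nk\cdot\frac{(2\Delta/\sigma)^2}{1/4-(\Delta/\sigma)^2}\le\frac{17}{256}.
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. Under a uniform $\tau$, every estimator therefore has expected error at least $\Delta/2$ at each point. This proves \eqref{eq:lowerscale}.

Let $\rho$ be the infimum in the theorem. Since $d_1=0$, we have $\rho\le1$. If $\rho>0$, take $\gamma=\rho/2$. Then $\sigma\sqrt{d_\gamma/n}\ge\rho/2$, and \eqref{eq:lowerscale} gives $R_n(\cF,\sigma)\ge\rho/64$.

For a box, $B_n=\sum_{i=1}^nb_i$. Put mass $1/(2n)$ on each of $1,\dots,n$ and the remaining mass on $0$. Use noiseless labels from a uniformly random vertex. Point $i$ is unseen with probability at least $1/2$, and its expected error is then at least $b_i/2$. Summing over $i$ gives $B_n/(8n)$. \qed

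\section{Proof of Lemma~\ref{lem:committee}}\label{app:committee}

We follow the lottery argument of \cite{CJMW} and the rounding argument of \cite{JMW}. Start with $A_0=[m]$. For $l=0,\dots,j-1$, we choose $k_l=2^{j-l}$ members of $V$ and a set $A_{l+1}\subseteq A_l$ as follows.

Suppose $v,v^1,\dots,v^{k_l}$ are drawn independently from any one distribution on $V$. At each coordinate, $v$ is strictly the largest with probability at most $1/(k_l+1)$. By the minimax theorem, there is therefore a random list of $k_l$ members whose pointwise maximum $Y$ satisfies
\[
\E\,Q(A_l\cap\{v>Y\})\le Q(A_l)/k_l\qquad\text{for every }v\in V.
\]
Let $q_i=\min\{a:\PP(Y_i\le a)\ge1/4\}$. If $v_i>q_i$, then $\PP(v_i>Y_i)\ge1/4$. Hence
\[
Q(A_l\cap\{v>q\})\le4Q(A_l)/k_l\qquad\text{for every }v\in V.
\]
Also $\PP(Y_i<q_i)\le1/4$ for each $i$. So there is a realization of the list for which $A_{l+1}=A_l\cap\{Y<q\}$ has $Q(A_{l+1})\le Q(A_l)/4$. Fix this realization. On $A_l\setminus A_{l+1}$, the inequality $v>Y$ implies $v>q$.

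The $j$ lists have total length at most $2^{j+1}$, and we pad with repetitions to reach that length. Their overall maximum $M$ satisfies, for every $v\in V$,
\[
Q(v>M)\le Q(A_j)+\sum_{l=0}^{j-1}\frac{4Q(A_l)}{k_l}\le\Big(4^{-j}+4\sum_{l=0}^{j-1}4^{-l}\,2^{l-j}\Big)Q([m])\le9\cdot2^{-j}\,Q([m]).
\]
This completes the proof. \qed

\end{document}
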